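# A Short Proof of Identifiability with Instantaneous and Lagged Causal Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning for time series asks when latent states and the causal relations among them are determined by observations. Yamada, Morioka, and Kawahara (2026) gave sufficient conditions for models with instantaneous relations, lagged relations, and nonstationary transition noise. Like earlier sparsity arguments, their proof first matches true and learned coordinates, then proves graph isomorphisms under this matching, and finally excludes mixing case by case. We replace these stages by one elementary lemma, proved by a dimension count, that compares the Jacobian of the change of coordinates with its inverse. No permutation is chosen until the latent components have been identified. We obtain self-contained proofs of both of their main theorems, and of the extension to any finite lag, under the original assumptions.

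## 1 Introduction

Many time series record unknown nonlinear functions of the variables that drive a system. Causal representation learning (CRL) tries to recover those variables together with their causal relations (Schölkopf et al., 2021). Without further assumptions this is impossible, even for independent variables (Hyvärinen and Pajunen, 1999), so CRL methods rest on identifiability theorems.

Yamada et al. (2026) proved such theorems for latent states that interact both within and across time steps. Two kinds of assumptions drive their result. First, the transition noise changes sufficiently with an observed auxiliary variable. Second, the learned representation has no more conditional dependencies than the true one. Their proof that the latent components are then identified uses nine lemmas and an intermediate isomorphism theorem. Much of it keeps track of permutations that may differ between states, and hence between consecutive time steps.

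We show that these permutations can be avoided. First, we prove a lemma about an invertible matrix $J$ that carries one sparsity pattern into another of no greater size: if $J_{ik}$ and $(J^{-1})_{kj}$ are both nonzero, then row $i$ of the first pattern is contained in row $j$. Second, we deduce the identification of latent components in three short steps. Third, we give complete proofs for the transition noise, the causal graph, and multiple lags. The new argument lies in the first two parts, and the third is a shortened version of known arguments. No identifiability result is used without proof.

## 2 Related Work

Sparsity-based identifiability proofs usually begin by choosing a nonzero term in the determinant of a Jacobian. This gives a permutation that maps true edges to learned edges, and an edge count makes it an isomorphism. Lachapelle et al. (2022, 2026) developed this method for sparse temporal mechanisms, working with spaces of matrices of prescribed support, as we do. Zhang et al. (2024) applied it to Markov networks and introduced intimate neighbors. IDOL (Li et al., 2025) extended it to time series with instantaneous relations, and Li et al. (2026) align several supports with one such permutation. The proof of Yamada et al. (2026) follows this line. Table 1 compares it with ours.

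The closest algebraic precedent for our lemma is due to Draisma et al. (2013). They describe the group that preserves the symmetric matrices supported on a graph, using inclusions between closed neighborhoods and the fact that this group contains the diagonal matrices. Our lemma is an elementary use of the same diagonal invariance, for two patterns that need not be symmetric or known to be isomorphic.

The analytic ingredients are known. The link between conditional independence and mixed derivatives goes back to Lin (1997). The constraints reached in our Steps 1 and 2 are those of Zhang et al. (2024, Proposition 1) and Yamada et al. (2026). The use of continuity and connectedness is standard; see Lachapelle et al. (2026). For the noise we follow independent innovation analysis (IIA; Morioka et al., 2021), which builds on Hyvärinen et al. (2019) and Khemakhem et al. (2020). Reading a causal graph from a Jacobian follows Reizinger et al. (2023), and aligning its rows by acyclicity follows Shimizu et al. (2006).

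**Table 1.** The two proofs of latent-component identification.

| Task | Yamada et al. (2026) | This paper |
|---|---|---|
| Instantaneous constraint on the Jacobian | Lemma 1 | Step 1 |
| State-dependent matching of coordinates | Lemma 2 | Not needed |
| Cross-time constraint on the Jacobian | Lemmas 4–6, with two matchings | Step 2, with none |
| Intermediate graph isomorphisms | Theorem 3 and Lemma 7 | Not needed |
| Restriction and removal of mixing | Lemmas 3 and 8, two cases each | Lemma 1, no cases |
| Passage from local to global | Lemma 9 | Lemma 2 |

## 3 Problem Setup

We use the model of Yamada et al. (2026), with latent dimension $d$ and $[d]=\{1,\dots,d\}$. The maximum lag is one until Appendix A.5. We write $z$ and $y$ for values of the current and previous latent states.

**Observation model.** The latent state $z_t\in\mathbb R^d$ is observed through $x_t=g(z_t)$. An encoder $\phi$ gives the learned state $\hat z_t=\phi(x_t)$.

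**Latent dynamics.** The states satisfy the structural equations
$$
z_{t,i}=f_i(z_t,z_{t-1},\epsilon_{t,i}),\qquad i\in[d], \tag{1}
$$
where $f_i$ does not depend on $z_{t,i}$. The coordinates of $z_t$ and $z_{t-1}$ on which $f_i$ does depend are the instantaneous and lagged parents of $z_{t,i}$. The instantaneous parent relation is acyclic.

**Nonstationary transition noise.** An auxiliary variable $u_t$ is observed. Given the auxiliary sequence, the variables $\epsilon_{t,i}$ are mutually independent with densities $p_i(\cdot\mid u_t)$. Moreover, $\epsilon_t\perp z_{t-1}\mid u_t$. The functions $g$ and $f_i$ depend on neither $t$ nor $u_t$. Thus one transition density $p(z\mid y,u)$ governs all time steps.

## 4 Identifiability Analysis

This section restates Theorems 1 and 2 of Yamada et al. (2026), including the precise conditions given in their appendix. The proofs are in Appendix A.

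### 4.1 Identification of Latent Components

Consider the pairwise Markov network of $(z_t,z_{t-1})$ given $u_t$. Two coordinates are nonadjacent in it when they are conditionally independent given the others. Let $\mathcal E_{\rm inst}$ be its set of edges within $z_t$, and let $\mathcal E_{\rm lag}$ be its set of edges between $z_t$ and $z_{t-1}$. As in Yamada et al. (2026), these independences hold at all states and for every $u$. A nonedge of either kind therefore means that $p(z\mid y,u)$ is a product of two factors, one omitting the first coordinate of the pair and one omitting the second. In particular, the edge sets do not depend on $t$.

A *pattern* is a set $S\subseteq[d]^2$. Its $i$-th row is $S_i=\{m:(i,m)\in S\}$, and its transpose is $S^\top$. Let $\mathbb R^S$ be the space of $d\times d$ matrices that vanish outside $S$. We record the edge sets as patterns:
$$
\begin{aligned}
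E&=\{(i,m): i=m\ \text{ or }\ \{z_{t,i},z_{t,m}\}\in\mathcal E_{\rm inst}\},\\
F&=\{(i,a):\{z_{t,i},z_{t-1,a}\}\in\mathcal E_{\rm lag}\}.
\end{aligned}
$$
Thus $E_i$ is the closed instantaneous neighborhood of component $i$, while $F_i$ and $(F^\top)_i$ list its past and future neighbors.

A component $j\ne i$ is an *intimate neighbor* of $i$ if it is adjacent to $i$ and to all other neighbors of $i$. Equivalently, $E_i\subseteq E_j$. The candidate sets of Yamada et al. (2026) are therefore
$$
C(j)=\{i:E_i\subseteq E_j\}.
$$

Fix auxiliary values $u^{(0)},\dots,u^{(N)}$, and for $n\in[N]$ put
$$
\Delta_n(z,y)=\log p(z\mid y,u^{(n)})-\log p(z\mid y,u^{(0)}).
$$
The instantaneous and cross-time variation vectors are
$$
w_n=\Big((\partial_{z_i}\Delta_n)_{i\in[d]},\ (\partial_{z_i}\partial_{z_m}\Delta_n)_{(i,m)\in E,\ i\le m}\Big),
\qquad
v_{ia}=(\partial_{z_i}\partial_{y_a}\Delta_n)_{n\in[N]}.
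$$
The objects $\hat E$, $\hat F$, and $\hat\Delta_n$ are defined in the same way from the learned states.

**Theorem 1 (Identification of latent components).** Assume the following.

**(i) Regularity.** The map $H=(\phi\circ g)^{-1}$ is a $C^2$ diffeomorphism from an open set $\Omega\subseteq\mathbb R^d$ onto $\mathbb R^d$, the same for all times and auxiliary values. The transition densities are positive and $C^2$ in $(z,y)$.

**(ii) Instantaneous variation.** For each $z$, the vectors $w_n(z,y)$ with $n\in[N]$ and $y\in\mathbb R^d$ span $\mathbb R^{2d+|\mathcal E_{\rm inst}|}$.

**(iii) Cross-time variation and separation.**

- (a) For all $j,b\in[d]$, the vectors $v_{ia}(z,y)$ with $(i,a)\in F\cap(C(j)\times C(b))$ are linearly independent at almost every $(z,y)$.
- (b) If $i\neq j$ and $E_i\subseteq E_j$, then $F_i\not\subseteq F_j$ or $(F^\top)_i\not\subseteq(F^\top)_j$.

**(iv) Bounds on the learned edge sets.** $|\hat E|\le|E|$ and $|\hat F|\le|F|$.

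Then there are a permutation $\pi_z$ and $C^2$ diffeomorphisms $\xi_i$ from $\mathbb R$ onto open intervals such that
$$
\hat z_{t,\pi_z(i)}=\xi_i(z_{t,i})\qquad\text{for all } i \text{ and } t.
$$
Relabeling by $\pi_z$ carries $E$ onto $\hat E$ and $F$ onto $\hat F$.

The idea of the proof is as follows. Let $J$ be the Jacobian of $H$ at a point. The variation conditions imply that $X\mapsto J^\top XJ$ maps $\mathbb R^S$ into $\mathbb R^{\hat S}$ for $S=E,F,F^\top$. By (iv), these maps are bijections. We can therefore take a matrix to the learned coordinates, keep only its $k$-th row, and bring it back without leaving $\mathbb R^S$. This copies row $i$ into row $j$ with coefficient $J_{ik}(J^{-1})_{kj}$. For $i\neq j$, separation forbids such a copy in at least one of the three patterns. Hence each row of $J^{-1}$ has a single nonzero entry. Since $i$ and $j$ both index true components, no matching with the learned components is required.

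### 4.2 Identification of the Causal Graph

Let $\hat\epsilon_t=\hat r(\hat z_t,\hat z_{t-1})$ be the learned transition noise. Both contrastive methods of Yamada et al. (2026) fit a regression function of the form
$$
T(\hat\epsilon_t,x_{t-1},u)=\mu(u)^\top\psi(\hat\epsilon_t)+\varphi(x_{t-1},u)+B(\hat\epsilon_t,x_{t-1}),
$$
where $\psi(\hat\epsilon)\in\mathbb R^{dK}$ stacks the feature vectors $\psi_k(\hat\epsilon_k)\in\mathbb R^K$, $k\in[d]$, and $K\ge2$.

**Theorem 2 (Identification of the causal graph).** Assume (i)–(iv) and the following.

**(v) Transition-noise identification.**

- (a) The maps $g$ and $\rho:(x_t,x_{t-1})\mapsto(\epsilon_t,x_{t-1})$ are $C^2$ diffeomorphisms of $\mathbb R^d$ and $\mathbb R^{2d}$. The map $\hat\rho:(x_t,x_{t-1})\mapsto(\hat\epsilon_t,x_{t-1})$ is a $C^2$ diffeomorphism from $\mathbb R^{2d}$ onto its image, and $\hat r$ is $C^1$.
- (b) The noise density is
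$$
p(\epsilon\mid u)=\prod_{i=1}^d\frac{Q_i(\epsilon_i)}{Z_i(u)}\exp\big(\lambda_i(u)^\top s_i(\epsilon_i)\big).
$$
Each $s_i:\mathbb R\to\mathbb R^K$ is $C^2$, and $c^\top s_i$ is constant only for $c=0$. Let $s$ and $\lambda$ be the stacked vectors. For some $dK$ indices $n\in[N]$, the square matrix $\Lambda$ with columns $\lambda(u^{(n)})-\lambda(u^{(0)})$ is invertible.
- (c) The vectors $\psi_k'$ and $\psi_k''$ exist and are linearly independent at every point, for each $k$. The function $T$ satisfies the population-optimality identity, with constants $c_n$,
$$
T(\hat\epsilon_t,x_{t-1},u^{(n)})-T(\hat\epsilon_t,x_{t-1},u^{(0)})
=\log\frac{p(\hat\epsilon_t,x_{t-1}\mid u^{(n)})}{p(\hat\epsilon_t,x_{t-1}\mid u^{(0)})}+c_n. \tag{2}
$$

**(vi) Differentiability.** Each $f_i$ is $C^1$.

Then $\hat\epsilon_{t,\pi_\epsilon(i)}=q_i(\epsilon_{t,i})$ for all $i$ and $t$, for a permutation $\pi_\epsilon$ and univariate $C^2$ diffeomorphisms $q_i$. For $\ell=1$, and for $\ell=0$ with $i\ne j$,
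$$
\frac{\partial\hat r_{\pi_\epsilon(i)}}{\partial\hat z_{t-\ell,\pi_z(j)}}\not\equiv0
\quad\Longleftrightarrow\quad
\frac{\partial f_i}{\partial z_{t-\ell,j}}\not\equiv0, \tag{3}
$$
where $\hat r$ is considered on $\Omega\times\Omega$. Furthermore, $\sigma=\pi_z\circ\pi_\epsilon^{-1}$ is the only permutation with $\partial\hat r_k/\partial\hat z_{t,\sigma(k)}\not\equiv0$ for all $k$.

The last assertion tells us which learned state belongs to each output of $\hat r$. Together with (3), it shows that the Jacobian support of $\hat r$ determines every instantaneous and lagged causal edge, up to the relabeling $\pi_z$.

## 5 Discussion and Conclusion

The proof also shows where each assumption is needed. Condition (ii) serves only to prescribe a Hessian at a critical point. Condition (iii)(a) is needed only on a dense set. If there are no intimate neighbors, the pattern $E$ alone identifies the components, which recovers the first case of Theorem 4 of Yamada et al. (2026). The scope of the theorems is unchanged: they concern population distributions and assume that the learned representation is invertible.

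We have shown that the latent components can be identified before any graph is matched. The edge bounds enter as bounds on dimensions, the instantaneous, past, and future relations are handled by the same lemma, and the network isomorphisms follow at the end.

## A Proofs

### A.1 Two Elementary Lemmas

The first lemma contains all the combinatorics of Theorem 1. We write $e_1,\dots,e_d$ for the standard basis.

**Lemma 1 (Row inclusion).** Let $J$ be an invertible $d\times d$ matrix, and let $S,\hat S$ be patterns with $J^\top\mathbb R^SJ\subseteq\mathbb R^{\hat S}$ and $|\hat S|\le|S|$. If $J_{ik}\ne0$ and $(J^{-1})_{kj}\ne0$, then $S_i\subseteq S_j$.

*Proof.* The linear map $X\mapsto J^\top XJ$ is injective, so by comparing dimensions it is a bijection from $\mathbb R^S$ onto $\mathbb R^{\hat S}$. Let $m\in S_i$. Apply the map to $e_ie_m^\top$ and erase every row except the $k$-th. The result is still in $\mathbb R^{\hat S}$, so its preimage
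$$
J^{-\top}\big(e_ke_k^\top\,J^\top e_ie_m^\top J\big)J^{-1}=J_{ik}\,(J^{-\top}e_k)\,e_m^\top
$$
is in $\mathbb R^S$. Its $(j,m)$ entry is $J_{ik}(J^{-1})_{kj}\ne0$. Hence $m\in S_j$. ∎

The second lemma will be used for both the states and the noise.

**Lemma 2 (Dependence on one coordinate).** Suppose that a $C^2$ function $h:\mathbb R^D\to\mathbb R$ has exactly one nonzero partial derivative at each point. Then $h$ depends on a single coordinate, through a $C^2$ diffeomorphism from $\mathbb R$ onto an open interval.

*Proof.* The sets $\{\partial_jh\ne0\}$ are open and disjoint, and they cover the connected space $\mathbb R^D$. One of them is therefore the whole space. So $h$ is a function of that coordinate alone, and its derivative never vanishes. ∎

### A.2 Identification of Latent Components

We prove Theorem 1. The Jacobian factor from the change of variables does not depend on $u$, so it cancels in a density ratio:
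$$
\hat\Delta_n(\hat z,\hat y)=\Delta_n\big(H(\hat z),H(\hat y)\big). \tag{4}
$$
In particular, $\hat\Delta_n$ is $C^2$. For a nonedge, the factorization of the transition densities writes the log ratio as a sum of two terms, each omitting one of the two coordinates. The corresponding mixed derivative vanishes. Thus, at every point,
$$
\nabla^2_{zz}\Delta_n\in\mathbb R^E,\quad
\nabla^2_{zy}\Delta_n\in\mathbb R^F,\quad
\nabla^2_{\hat z\hat z}\hat\Delta_n\in\mathbb R^{\hat E},\quad
\nabla^2_{\hat z\hat y}\hat\Delta_n\in\mathbb R^{\hat F}. \tag{5}
$$
Write $z=H(\hat z)$ and $J=DH(\hat z)$. Note that the $(k,l)$ entry of $J^\top e_ie_m^\top J$ is $J_{ik}J_{ml}$.

**Step 1: $J^\top\mathbb R^EJ\subseteq\mathbb R^{\hat E}$ at every $\hat z$.** Let $(i,m)\in E$ and $(k,l)\notin\hat E$. For each $c\in\operatorname{span}(e_i,e_m)$, the matrix $cc^\top$ is symmetric and lies in $\mathbb R^E$. By (ii) and (5), some finite linear combination $h$ of the functions $\Delta_n(\cdot,y)$ satisfies
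$$
\nabla h(z)=0,\qquad \nabla^2h(z)=cc^\top .
$$
Since the gradient vanishes, the Hessian of $h\circ H$ at $\hat z$ is $(J^\top c)(J^\top c)^\top$. By (4) and (5), this Hessian lies in $\mathbb R^{\hat E}$.

The linear forms $c\mapsto(J^\top c)_k$ and $c\mapsto(J^\top c)_l$ therefore have zero product on $\operatorname{span}(e_i,e_m)$, so one of them vanishes identically there. Hence $J_{ik}J_{ml}=0$, as required.

**Step 2: $J^\top\mathbb R^FJ\subseteq\mathbb R^{\hat F}$ at every $\hat z$.** Let $(k,l)\notin\hat F$, and write $y=H(\hat y)$ and $J'=DH(\hat y)$. Differentiating (4) in $\hat z_k$ and $\hat y_l$ and using (5) gives
$$
0=\sum_{(i,a)\in F}J_{ik}J'_{al}\,v_{ia}(z,y). \tag{6}
$$
Choose $j$ and $b$ with $(J^{-1})_{kj}\ne0$ and $(J'^{-1})_{lb}\ne0$. By Step 1 and Lemma 1, $J_{ik}\ne0$ implies $i\in C(j)$, and $J'_{al}\ne0$ implies $a\in C(b)$. Thus every nonzero coefficient in (6) has its index in $F\cap(C(j)\times C(b))$.

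On a dense set of pairs $(\hat z,\hat y)$, all the finitely many families in (iii)(a) are linearly independent. On that set, (6) gives
$$
J_{ik}J'_{al}=0\qquad\text{for all }(i,a)\in F.
$$
By continuity this holds on all of $\Omega\times\Omega$. Taking $\hat y=\hat z$ proves the inclusion.

**Step 3: Conclusion.** Transposing Step 2 gives the same inclusion for $F^\top$ and $\hat F^\top$. By (iv), Lemma 1 now applies to each of $E$, $F$, and $F^\top$. Fix $\hat z$ and $k$, and choose $i$ with $J_{ik}\ne0$. Whenever $(J^{-1})_{kj}\ne0$, we obtain
$$
E_i\subseteq E_j,\qquad F_i\subseteq F_j,\qquad (F^\top)_i\subseteq(F^\top)_j,
$$
so $j=i$ by (iii)(b). Thus row $k$ of $J^{-1}$ has exactly one nonzero entry.

This row is the gradient of $(H^{-1})_k:\mathbb R^d\to\mathbb R$. By Lemma 2, $\hat z_k$ is a $C^2$ diffeomorphic function of one true coordinate. Distinct values of $k$ give distinct coordinates because $J^{-1}$ is invertible. This defines $\pi_z$ and the $\xi_i$, which do not depend on $t$ because $H$ does not.

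Finally, $J^\top e_ie_m^\top J$ is now a nonzero multiple of $e_{\pi_z(i)}e_{\pi_z(m)}^\top$. By Steps 1 and 2, $\pi_z$ maps $E$ into $\hat E$ and $F$ into $\hat F$. By (iv), both maps are onto. ∎

### A.3 Transition-Noise Identification

We prove the first assertion of Theorem 2. The argument is that of IIA, except that the coefficient matrix is shown to be invertible directly, without choosing evaluation points.

Write $x=x_{t-1}$. Through $\hat\rho\circ\rho^{-1}$, regard $\hat\epsilon$ as a $C^2$ function of $(\epsilon,x)\in\mathbb R^{2d}$. This diffeomorphism fixes $x$, so $\partial\hat\epsilon/\partial\epsilon$ is invertible everywhere.

The density ratio in (2) is the same in the coordinates $(\epsilon,x)$, where $p(\epsilon,x\mid u)=p(\epsilon\mid u)\,p(x\mid u)$. Stacking (2) over the $dK$ indices in (v)(b) therefore gives
$$
M^\top\psi(\hat\epsilon)=\Lambda^\top s(\epsilon)+\beta(x). \tag{7}
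$$
Here $M$ is the square matrix with columns $\mu(u^{(n)})-\mu(u^{(0)})$, and $\beta$ collects the terms that do not involve $\epsilon$.

If $Mc=0$, then (7) shows that $(\Lambda c)^\top s(\epsilon)$ is constant in $\epsilon$. Varying one $\epsilon_i$ at a time and using (v)(b) gives $\Lambda c=0$, so $c=0$. Hence $M$ is invertible.

It follows from (7) that $\partial_{\epsilon_j}[\psi_k(\hat\epsilon_k)]$ is a function of $\epsilon_j$ alone. Differentiating it in any other coordinate $\omega$ of $(\epsilon,x)$ gives
$$
\psi_k''(\hat\epsilon_k)\,\partial_\omega\hat\epsilon_k\,\partial_{\epsilon_j}\hat\epsilon_k
+\psi_k'(\hat\epsilon_k)\,\partial_\omega\partial_{\epsilon_j}\hat\epsilon_k=0 .
$$
By (v)(c), $\partial_\omega\hat\epsilon_k\,\partial_{\epsilon_j}\hat\epsilon_k=0$. At each point some $\partial_{\epsilon_j}\hat\epsilon_k$ is nonzero, and it is then the only nonzero partial derivative of $\hat\epsilon_k$. By Lemma 2, $\hat\epsilon_k$ is a $C^2$ diffeomorphic function of one $\epsilon_j$. Since $\partial\hat\epsilon/\partial\epsilon$ is invertible, $k\mapsto j$ is a permutation. This gives $\pi_\epsilon$ and the $q_i$. ∎

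### A.4 Causal-Graph Identification

We prove the rest of Theorem 2. Let $r(z,y)$ be the first block of $\rho(g(z),g(y))$. It is $C^2$, and it is the unique noise vector for which the equations (1) hold at $(z,y)$. The $i$-th noise component occurs only in the $i$-th equation, so uniqueness gives
$$
z_i=f_i(z,y,\eta)\quad\Longleftrightarrow\quad \eta=r_i(z,y). \tag{8}
$$
Differentiating $z_i=f_i(z,y,r_i(z,y))$ in a coordinate $\omega$ of $(z,y)$ yields
$$
\partial_\eta f_i\cdot\partial_\omega r_i=\partial_\omega z_i-\partial_\omega f_i,
$$
with the derivatives of $f_i$ evaluated at $\eta=r_i(z,y)$.

For $\omega=z_i$ the right side is $1$, so neither $\partial_\eta f_i$ nor $\partial_{z_i}r_i$ vanishes. For any other $\omega$, it follows that $\partial_\omega r_i$ and $\partial_\omega f_i$ vanish at the same points. By (8), these evaluations cover all arguments of $f_i$: given $(z,y,\eta)$, reset the coordinate $z_i$, which $f_i$ ignores, to $f_i(z,y,\eta)$. Hence
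$$
\partial_\omega r_i\not\equiv0\quad\Longleftrightarrow\quad\partial_\omega f_i\not\equiv0\qquad(\omega\ne z_i).
$$

By Appendices A.2 and A.3,
$$
\hat r_{\pi_\epsilon(i)}(\hat z,\hat y)=q_i\big(r_i(z,y)\big),
\qquad \hat z_{\pi_z(j)}=\xi_j(z_j),\qquad \hat y_{\pi_z(j)}=\xi_j(y_j).
$$
Corresponding partial derivatives of $\hat r_{\pi_\epsilon(i)}$ and $r_i$ thus differ by the nonzero factor $q_i'/\xi_j'$. This proves (3).

It also shows that a permutation $\sigma$ has $\partial\hat r_k/\partial\hat z_{\sigma(k)}\not\equiv0$ for all $k$ exactly when $\tau=\pi_z^{-1}\circ\sigma\circ\pi_\epsilon$ sends each $i$ to itself or to an instantaneous parent of $i$. The identity has this property. Any other such $\tau$ would contain a nontrivial cycle, contradicting acyclicity. So $\sigma=\pi_z\circ\pi_\epsilon^{-1}$ is the unique choice. ∎

### A.5 Extension to Multiple Lags

For a maximum lag $L$, let $y=(y^1,\dots,y^L)$ be the last $L$ latent states, and replace $x_{t-1}$ by the last $L$ observations. Use the Markov network of $(z_t,\dots,z_{t-L})$ given $u_t$. For each lag $\ell$, define $F^\ell$, $\hat F^\ell$, and $v^\ell_{ia}$ from the pair $(z,y^\ell)$. The following is Theorem 7 of Yamada et al. (2026).

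**Theorem 3 (Any finite maximum lag).** Theorems 1 and 2 hold in this setting, with (3) valid for every lag up to $L$, when the conditions are read as follows:

- Condition (iii)(a) holds at every lag.
- For each pair $i\neq j$ with $E_i\subseteq E_j$, the conclusion of (iii)(b) holds at some lag.
- The second bound in (iv) is $\sum_\ell|\hat F^\ell|\le\sum_\ell|F^\ell|$.

*Proof.* Step 1 is unchanged. Step 2 does not use the bound on lagged edges. Applied with $J'=DH(\hat y^\ell)$, it gives $J^\top\mathbb R^{F^\ell}J\subseteq\mathbb R^{\hat F^\ell}$ for every $\ell$. Comparing dimensions gives $|F^\ell|\le|\hat F^\ell|$, and the bound on the sum forces equality at each lag. Lemma 1 therefore applies to $E$ and to every $F^\ell$ and $(F^\ell)^\top$, and Step 3 proceeds as before. Appendices A.3 and A.4 do not use the dimension of the past variables, so they apply unchanged. ∎
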